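# The approximation threshold of exchange water networks with control inputs in Eco-Industrial Parks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the control-input model of Aussel, Cao Van and Salas, the designer of an Eco-Industrial Park minimizes freshwater consumption, while each participating enterprise chooses its inlet fluxes and is promised a relative cost reduction. We determine how well this problem can be approximated, for fixed prices with a positive connection cost and a promised reduction below an explicit bound. Let $\Lambda$ be the ratio of the largest to the smallest outlet concentration. Building no connection at all is within a factor $\lambda\ln\Lambda+3/2$ of the optimum, for an explicit constant $\lambda$. For data written in binary and every $\delta>0$, achieving the factor $\lambda\ln\Lambda-(\ln\Lambda)^\delta$ for large $\Lambda$ is NP-hard. If one enterprise runs several processes and minimizes their total cost, the same task is $\Sigma_2^p$-hard. Unless the polynomial hierarchy collapses, this extension of the model therefore has no polynomial-time mixed-integer linear reformulation, and polynomially many calls to an exact solver cannot improve the constant $\lambda$.

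**Keywords** Single-Leader-Multi-Follower game; Eco-industrial park; hardness of approximation; mixed integer programming

**Mathematics Subject Classification (2020)** 90C60; 90C11; 91A65

## 1 Introduction

Water that is too polluted for one industrial process is often clean enough for another. An *Eco-Industrial Park* (EIP) exploits this by connecting neighbouring plants, so that the same water is used several times before it is discharged. The plants have different owners, and a network is useful only if each owner wants to join it and to operate it as planned. We refer to [4] for a survey of optimization methods for EIPs.

Ramos et al. [11] described this situation as a Single-Leader-Multi-Follower (SLMF) game, with the designer as leader and the enterprises as followers. Salas et al. [12] added a contract that promises every participant a relative cost reduction. Aussel, Cao Van and Salas [1] then introduced the *control-input model*, in which each enterprise decides how much water it takes from the others. They proposed to solve it through mixed-integer linear programs (MILPs), and they report a freshwater saving of 32.21% in a case study. Their enterprises run one process each. Their conclusion asks how far the reformulation extends to enterprises with several processes, or to parks with regeneration units.

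The complexity of general hierarchical problems has been studied since Jeroslow [9]. Recently, Aussel, Salas and Schmidt [2] proved that SLMF problems with linear data are NP-complete in the optimistic case and $\Sigma_2^p$-complete in the pessimistic case. Many bilevel problems with discrete followers are also $\Sigma_2^p$-complete [5, 8], which is the standard obstruction to a compact MILP [15]. Among process networks, Dey and Gupte [7] gave nearly matching approximation bounds for the pooling problem; see also the survey [10].

These results do not settle the control-input model. It is optimistic, and its followers have discontinuous costs. Its instances also leave little room to encode anything: there is one contaminant, every connection is allowed, prices are uniform, and a process consists of three numbers.

Here we find the approximation threshold of the model. The prices and the contract are fixed and satisfy assumption (H) below, as they do in the case study of [1]. Let $n$ be the number of processes and $\Lambda$ the ratio of the extreme outlet concentrations.

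1. The stand-alone configuration is within a factor $\min\{n,\lambda\ln\Lambda+3/2\}$ of the optimum (Theorem 1). For the prices and contract of [1], $\lambda\approx0.9696$.
2. It is NP-hard to distinguish parks in which no exchange at all is possible from parks in which consumption can be divided by more than $\lambda\ln\Lambda-(\ln\Lambda)^\delta$, and also by a constant times $n$ (Theorem 8).
3. With a single multi-process enterprise, the same distinction is $\Sigma_2^p$-hard (Theorem 8). With at most $\kappa$ processes per enterprise, the decision problem translates into a MILP with overhead $2^{O(\kappa)}$. Overhead $2^{o(\kappa)}$ is impossible under a nondeterministic exponential time hypothesis (Corollary 10).

The third item answers the multi-process part of the question in [1], for the extension defined in Section 2. All lower bounds concern data written in binary, and the hard parks have exponentially large $\Lambda$. By the first item, a gap of order $n$ requires such a range.

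The paper proceeds as follows. Section 2 states the model, and Section 3 proves the upper bound. Section 4 builds the hard parks and derives the main results. Section 5 lists what remains open.

## 2 Control-Input model with one or several processes per enterprise

### 2.1 Problem statement

A *park* is a set $I$ of $n$ processes, partitioned into enterprises. Process $i$ has a pollutant load $M_i>0$ and concentration limits $0\le C_{i,\rm in}<C_{i,\rm out}$, all rational. We describe it by the triple
$$b_i=C_{i,\rm out},\qquad s_i=\frac{M_i}{C_{i,\rm out}},\qquad L_i=\frac{M_i}{C_{i,\rm out}-C_{i,\rm in}}.$$
Every rational triple $(b,s,L)$ with $b>0$ and $0<s\le L$ occurs, by taking $M=bs$ and $C_{\rm in}=b(1-s/L)$. We put $\Lambda=\max_i b_i/\min_i b_i$. We write $s(P)=\sum_{i\in P}s_i$, and likewise for other quantities.

Let $F_{k,i}\ge0$ be the flux from $k$ to $i\ne k$, and put $u_i=\sum_kF_{k,i}$ and $v_i=\sum_jF_{i,j}$. Process $i$ is *active* if $u_i>0$. Its throughput $T_i$ is $L_i$ if it is active and $s_i$ otherwise. The physical constraints (2.2)–(2.5) of [1] become
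$$u_i\le T_i,\qquad v_i\le T_i,\qquad \sum_k b_kF_{k,i}\le b_i(T_i-s_i).\tag{2.1}$$
The process buys $z_i=T_i-u_i$ units of freshwater and discharges $T_i-v_i$. Total freshwater consumption equals total discharge.

### 2.2 Enterprises' problem

Let $c,\beta,\gamma$ be the unit prices of freshwater, discharge and use of a connection. Process $i$ costs $cz_i+\gamma(u_i+v_i)+\beta(T_i-v_i)$, compared with $(c+\beta)s_i$ when it stands alone. Its saving, divided by $c+\beta$, is
$$G_i=pu_i+qv_i-(T_i-s_i),\qquad p=\frac{c-\gamma}{c+\beta},\quad q=\frac{\beta-\gamma}{c+\beta}.\tag{2.2}$$

An enterprise $P$ maximizes $G(P)$. Given a network $E$ of connections, a *deviation* of $P$ changes the fluxes on connections of $E$ that end at processes of $P$, subject to (2.1) for those processes. It is *profitable* if it strictly increases $G(P)$.

The contract limits the cost of a participant to $\alpha$ times its stand-alone cost. With $g=1-\alpha$, it reads
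$$G(P)\ge g\,s(P).\tag{2.3}$$
We call $P$ *satisfied* if (2.3) holds and $P$ has no profitable deviation.

### 2.3 Designer's problem

A *design* is a network $E$ with fluxes on $E$ that obey (2.1), such that each enterprise is either satisfied or *left out*, meaning that no connection of $E$ touches it. In particular, $G(P)\ge0$ for every enterprise.

Let $Z$ be the infimum of the total discharge over all designs. The empty network is a design, with discharge $Z^{\rm st}=s(I)$. With one process per enterprise, this is Problem (2.20) of [1], with its big-M constraints read as the logical conditions they encode. We work with the game itself and do not use the reformulation theorems of [1].

Throughout, $c,\beta,\gamma,\alpha$ are fixed positive rationals such that
$$0<g<p,\qquad g\le q.\tag{H}$$
Since $\gamma>0$, we have $p+q<1$. Define
$$\rho=\frac{p+q-g}{\alpha}=1-\frac{2\gamma}{\alpha(c+\beta)}\in(0,1),\qquad \lambda=\frac{1-\rho}{\ln(1/\rho)}.\tag{2.4}$$
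The case study of [1] has $p=12/35$, $q=3/5$, $g=1/20$ and $\rho=125/133$.

## 3 Guarantee of the stand-alone configuration

The proof below starts from the water pinch bound of Wang and Smith [14], written for an arbitrary concave function. The contracts then determine the constant $\lambda$.

**Theorem 1.** *Under (H), every park satisfies*
$$Z\le Z^{\rm st}\le\min\{n,\ \lambda\ln\Lambda+3/2\}\,Z.$$

*Proof.* Rescale the concentrations so that $1\le b_i\le\Lambda$, and take a design with discharge $Y$. Let $\phi$ be concave and nondecreasing, with $\phi(0)=0$. Jensen's inequality and (2.1) give
$$\sum_k\phi(b_k)F_{k,i}\le T_i\,\phi\big(b_i(1-s_i/T_i)\big).$$
Summing over $i$, we obtain
$$\sum_i\phi(b_i)(T_i-v_i)\ge\sum_iT_i\Big[\phi(b_i)-\phi\big(b_i(1-s_i/T_i)\big)\Big].\tag{3.1}$$
Every term on the right is nonnegative. The choice $\phi(x)=\min\{x,b_j\}$ gives $b_jY\ge b_js_j$ for each $j$. Hence $Z^{\rm st}\le nY$.

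A participating enterprise has $g\,s(P)\le G(P)\le s(P)-(1-p-q)T(P)$, which gives $(1-\rho)T(P)\le s(P)$. An enterprise that is left out has $T(P)=s(P)$. Therefore
$$(1-\rho)T(I)\le Z^{\rm st}.\tag{3.2}$$

Now take $\phi(x)=x/\rho$ for $x\le\rho$ and $\phi(x)=1+\ln(x/\rho)$ for $x\ge\rho$. Since $\phi$ lies below its tangent at $\rho b_i$, the $i$-th term on the right of (3.1) is at least
$$\frac{s_i}{\rho}-T_i\Big(\frac{1-\rho}{\rho}-\ln\frac1\rho\Big).$$
The expression in parentheses is nonnegative. By (3.2), the sum of these terms is at least $Z^{\rm st}/\lambda$. The left side of (3.1) is at most $\phi(\Lambda)Y$, so
$$Z^{\rm st}\le(\lambda\ln\Lambda+\lambda+1-\rho)\,Y.$$
Finally, $\lambda$ is the logarithmic mean of $\rho$ and $1$. Thus $\lambda\le(1+\rho)/2$, and $\lambda+1-\rho<3/2$. ∎

## 4 Hardness reductions

We build a long cascade that almost attains the bound of Theorem 1 but cannot operate on its own. Its last enterprise meets its contract only if a small group of processes, the *core*, takes some of its water. The computational difficulty is placed in the core.

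### 4.1 Characterization of active agents

For $\theta\in[0,1]$, put
$$r(\theta)=\frac{p-g+q\theta}{\alpha},$$
so that $0<r(0)\le p$ and $r(1)=\rho$. A single-process enterprise has *type* $\theta$ if $s=(1-r(\theta))L$. The two alternatives in part (b) below come from the Second Active agent lemma of [1].

**Lemma 2 (Type lemma).** *Consider an active enterprise of type $\theta$.*

*(a) If its contract holds, then $v\ge\theta L$. If moreover $\theta=1$, then $u=v=L$.*

*(b) If $u=L$, $v\ge\theta L$, and either $v>s$ or $r(\theta)\le p$, then it is satisfied.*

*Proof.* By (2.2), $G-gs=q(v-\theta L)-p(L-u)$. This gives (a) and the contract in (b).

A deviation leaves $v$ unchanged. If the enterprise stays active, it cannot raise $u$ above $L$. Becoming inactive is infeasible when $v>s$. Otherwise it changes $G$ by $(r(\theta)-p)L\le0$. ∎

### 4.2 Construction of the auxiliary park

A *core* is a park with process set $K$ and largest outlet concentration $1$, together with rationals $0<\eta<V$ and $\varepsilon_0>0$. Let $h$ be its smallest outlet concentration. For an integer $N>1/(g(1-\rho))$, set
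$$W=V+L(K),\qquad H=NW,\qquad \varepsilon=\min\Big\{\varepsilon_0,\frac{\eta h}{(N+1)H}\Big\},\qquad\varepsilon'=\frac{r(0)\,\eta\,\varepsilon}{NH}.$$
The *auxiliary park* consists of the core and a *cascade* of $N+2$ single-process enterprises:

- a *well*, with $(b,s,L)=(\rho^N\varepsilon',H,H)$;
- *relays* $i=1,\dots,N$ of type $1$, with $L=H$ and $b=\rho^{N-i}\varepsilon'$;
- a *gate* of type $V/H$, with $L=H$ and $b=\varepsilon$.

We say that the core *can be fed* if there are connections and fluxes, inside the core and from the gate to the core, with three properties: (2.1) holds on $K$, each enterprise of the core is satisfied or left out, and the gate delivers at least $V$.

**Lemma 3 (Cascade lemma).**

*(a) In every design, the core sends at most $\eta$ to the cascade.*

*(b) In every design, either no process of the cascade sends or receives water, or the gate sends at least $V-\eta$ to the core.*

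*(c) If the core can be fed, then $Z^{\rm st}/Z\ge(1-\rho)N$.*

*Proof.* (a) By (2.1), the well accepts no pollutant, and every other process of the cascade accepts at most $\varepsilon H$. Water from the core has concentration at least $h$. Its total volume is thus at most $(N+1)\varepsilon H/h\le\eta$.

(b) If the gate is active, it sends at least $V$ by Lemma 2. The relays accept at most $N\varepsilon'H/\varepsilon\le\eta$ of this water, and the rest goes to the core.

Suppose that the gate is inactive. Let $\mathcal R$ be the set of active relays, and assume that it is nonempty. Each member has $u=v=H$. By (2.1), the member with the smallest outlet concentration receives at most $\rho H$ from $\mathcal R$. Hence at least $(1-\rho)H>W$ enters $\mathcal R$ from outside, and the same amount leaves it. Only the core could receive this water, but the core receives at most $W$. So $\mathcal R$ is empty.

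No process of the cascade is therefore active. If one of them sent water, its contract would require $qv\ge gs\ge g(1-\rho)H>W$. This again exceeds what the core can receive.

(c) Add a path from the well through relays $1,\dots,N$ to the gate, carrying flux $H$. Each relay meets its pollutant constraint with equality. The gate meets its own because $\varepsilon'\le r(0)\varepsilon$, and it sends between $V$ and $W\le H$.

The well has no inlet connection, and its contract holds because $q\ge g$. The relays are satisfied by Lemma 2, since $v>s$. For the gate, $V/H<g$ and $q<1-p$ give $qV/H\le g(1-p)$. This is the inequality $r(V/H)\le p$, so the gate is satisfied too.

Only the well and the core buy freshwater, so $Z\le H+W$. Since $Z^{\rm st}\ge H+N(1-\rho)H$, we get
$$\frac{Z^{\rm st}}Z\ge\frac{1+N(1-\rho)}{1+1/N}\ge(1-\rho)N.\qquad∎$$

Call a park *blocked* if $F=0$ in all of its designs.

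### 4.3 A core of single-process enterprises

An instance of Subset Sum consists of positive integers $w_j$, $j\in J$, and $B$. It asks whether $w(A)=B$ for some $A\subseteq J$. We may assume that $w_j\le B/2$ for all $j$: add two items of weight $w(J)$, and add $2w(J)$ to $B$.

Fix a rational $\theta<1$ so close to $1$ that $r=r(\theta)$ satisfies $\theta>\max\{r,1-r\}$. All outlet concentrations in this core equal $1$. Each $j\in J$ gives an *item* enterprise of type $\theta$ with $L_j=w_j$. There is one further enterprise $*$ of type $0$, with
$$r(0)L_*=(\theta-r)(B+\tfrac12).$$
Put $r'=r-r(\theta-r)/(4B)$ and
$$V=L_*+(1-\theta)B,\qquad\eta=\tfrac14\min\{\theta-r,1-\theta\},\qquad\varepsilon_0=\min\Big\{r-r',\frac{\theta-r}{4L_*}\Big\}.$$

**Lemma 4 (First core lemma).** *If some subset has weight $B$, this core can be fed. Otherwise the auxiliary park is blocked.*

*Proof.* Let $w(A)=B$. Represent the items of $A$ by consecutive arcs of lengths $w_j$ on a circle of length $B$. Let $F_{j,k}$ be $r'$ times the length of the part of arc $j$ that is antipodal to arc $k$. No item sends to itself, because $w_j\le B/2$. Each $j\in A$ sends and receives $r'w_j$ in this way.

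Let each $j\in A$ also send $(\theta-r')w_j$ to $*$. These fluxes total at most $(\theta-r)(B+\frac14)<L_*$. The gate then fills every enterprise of $A\cup\{*\}$ up to $u=L$, and the other items are left out.

Item $j$ receives at most $(r'+\varepsilon)w_j\le rw_j$ units of pollutant. Enterprise $*$ receives at most $(\theta-r)(B+\frac14)+\varepsilon L_*\le r(0)L_*$. So (2.1) holds. Lemma 2 shows that all participants are satisfied, since $v_j=\theta w_j>s_j$ and $r(0)\le p$. The gate delivers $B+L_*-\theta B=V$.

Conversely, take a design with $F\ne0$. If all fluxes were inside the core, then (2.1) would give $u_j\le T_j-s_j$ on $K$. This would imply $G(K)\le(p+q-1)u(K)<0$, which is impossible. By Lemma 3, the gate therefore sends at least $V-\eta$ to the core.

Let $A$ be the set of active items. By Lemmas 2(a) and 3(a), they send at least $\theta w(A)-\eta$ to processes of the core. The pollutant constraints and the volume constraints of the core give, respectively,
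$$\theta w(A)-\eta\le r\,w(A)+(\theta-r)(B+\tfrac12),$$
$$(V-\eta)+(\theta w(A)-\eta)\le w(A)+L_*.$$
The first inequality yields $w(A)\le B+\frac34$, and the second yields $w(A)\ge B-\frac12$. Hence $w(A)=B$. ∎

### 4.4 A core made of one multi-process enterprise

Fix a rational $h\in(p+q,1)$ such that
$$\mu:=\tfrac12q(1-h)<g\qquad\text{and}\qquad\nu:=1-qh-\mu\ne2p.$$
Note that $\nu=1-q(1+h)/2>p$. Define $\ell$ and $\eta$ by
$$p\ell=h-q+\mu,\qquad\eta=\mu^2/20.\tag{4.1}$$
In particular, $p(\ell-1)>\mu$.

We reduce from the $\Sigma_2^p$-complete problem of deciding $\exists X\,\forall Y\,\neg\Phi(X,Y)$ for a 3-CNF formula $\Phi$. The next lemma adapts the usual digit encoding for quantified Subset Sum; compare [3, 5]. Given weights and two numbers $B$ and $t$, call a set *good* if it has weight $B$ and contains no subset of weight $t$.

**Lemma 5 (Encoding lemma).** *Let $\Phi$ have $m$ variables and clauses in total. In polynomial time, one can compute $O(m)$ rational weights $w_j\ge1$, $j\in J$, and rationals $t\ge1$ and $B\ge t+3/(1-h)$, such that:*

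*(a) $\nu(B-t)=pB+\mu/2$;*

*(b) for $T\in\{t,B\}$ and $A\subseteq J$, the inequality $|w(A)-T|<1$ implies $w(A)=T$;*

*(c) a good set exists if and only if $\exists X\,\forall Y\,\neg\Phi(X,Y)$.*

*Proof.* A clause holds exactly when its number of true literals, plus two new binary variables, can be made equal to $3$. Multiply the equation of the $k$-th clause by $6^k$, add the equations, and complement the variables with negative coefficients. This gives a single equation
$$\sum_{i=1}^da_i\xi_i=\tau$$
with integer data, $a_i\ge0$ and $d\le2m$. Let $\xi_1,\dots,\xi_{d'}$ correspond to $X$. The quantified formula holds exactly when some choice of these variables has no binary completion that solves the equation.

Let $Q=2\sum_ia_i+|\tau|+3$. For each $i\le d$, create a pair of weights $Q^i$ and $Q^i+a_i$, representing $\xi_i=0$ and $\xi_i=1$. For each $i\le d'$, create an extra pair $Q^{d+i}$ and $Q^{d+i}+a_i$. Put
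$$t_0=\tau+\sum_{i\le d}Q^i,\qquad B_0=\sum_{i\le d}a_i+\sum_{i\le d'}(Q^i+Q^{d+i})+2\sum_{d'<i\le d}Q^i.$$
By the choice of $Q$, equality with these targets can be tested separately for each power of $Q$.

A set of weight $B_0$ contains one member of pair $i$ for $i\le d'$, and both members for $d'<i\le d$. Every choice of $\xi_1,\dots,\xi_{d'}$ occurs in such a set, by making the opposite choices in the extra pairs. The subsets of weight $t_0$ are exactly the completions that solve the equation. This proves (c) for $(B_0,t_0)$.

To obtain (a), let $U$ be $1+B_0+t_0$ plus the sum of all weights created so far. For a constant $C$, add two weights $w'$ and $w''$, defined together with the new targets by
$$w''=CU,\qquad B=\frac{\nu(B_0-t_0+w'')-\mu/2}{p},\qquad w'=B-B_0-w'',\qquad t=t_0+w'.$$
Then (a) holds, and $w'=(\nu/p-1)CU+O(U)$, with an error term independent of $C$. Since $\nu>p$ and $\nu\ne2p$, a large $C$ ensures that $w'$, $w''$ and $|w'-w''|$ are all at least $U$, and that $B-t\ge3/(1-h)$.

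A set whose weight is at distance less than $1$ from $B$ must now contain both new weights. A set whose weight is at distance less than $1$ from $t$ must contain $w'$ and not $w''$. All other weights are integers, so (b) and (c) follow. ∎

The core $K$ is now a single enterprise with the following processes.

| Process | $b$ | $s$ | $L$ | Pollutant accepted when active |
|---|---|---|---|---|
| hub $\circ$ | $h$ | $t$ | $B$ | $h(B-t)$ |
| item $j\in J$ | $1$ | $(\ell-h)w_j$ | $\ell w_j$ | $hw_j$ |
| ballast $*$ | $1$ | $D$ | $D+\eta$ | $\eta$ |

The ballast sets the level of the contract. We define $D$ by
$$(p-g)D=(g-\mu)t+g(\ell-h)w(J)+\mu/2+2\eta$$
and put $\Gamma=\mu t+pD$. Then $pD>\mu/2$, and the contract of $K$ reads
$$G(K)\ge\Gamma-\mu/2-2\eta.\tag{4.2}$$
Every $j\in K$ has $s_j>\eta$ and $pL_j>\mu/2$. Finally, set
$$V=D+\ell t+1,\qquad\omega=\frac{\eta}{2B},\qquad\varepsilon_0=\omega\min_{j\in K}C_{j,\rm in}.$$

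The designer will need an active hub that supplies items of total weight $B$. The enterprise will slightly prefer an inactive hub that supplies items of total weight $t$.

For $j\in K$, write $u_j=f_j+x_j+y_j$. Here $f_j$ comes from the cascade, $x_j$ from the hub, and $y_j$ from the items and the ballast. Define the *scores*
$$\sigma_j=pu_j+q(x_j+y_j)-(T_j-s_j),\qquad\sigma=\sum_{j\in K}\sigma_j.$$
Then $G(K)$ equals $\sigma$ plus $q$ times the flux from $K$ to the cascade. A deviation of $K$ does not change that flux.

**Lemma 6 (Score lemma).** *Assume (2.1) on $K$. Let $A$ be the set of active items, and let $x=\sum_{j\in A}x_j$. Let $z$ be the total freshwater bought by the ballast, the items of $A$, and the hub if it is active. If $\sigma\ge\Gamma-\mu/2-3\eta$, then*
$$w(A)=T_\circ\qquad\text{and}\qquad pz<\mu.$$
*If moreover the hub is active, then*
$$\sigma\le\Gamma-\mu/2\qquad\text{and}\qquad2\mu(B-x)+pz\le3\eta.\tag{4.3}$$
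*The same holds if processes with $u_j=0$ may be declared active, with $T_j=L_j$.*

*Proof.* An active item has $hx_j+y_j\le hw_j$. In particular, $x_j+y_j\le w_j$. By (4.1),
$$\sigma_j\le p(\ell w_j-z_j)+qx_j+qh(w_j-x_j)-hw_j=\mu(2x_j-w_j)-pz_j.$$
An active hub has $x_\circ=0$ and $y_\circ\le h(B-t)$. By Lemma 5(a),
$$\sigma_\circ\le p(B-z_\circ)-(1-qh)(B-t)=-\mu/2-\mu(B-t)-pz_\circ.$$
An active ballast has $x_*+y_*\le\eta/h$. Since $p+q/h<1$, it follows that $\sigma_*\le pD-pz_*$. This also holds for an inactive ballast, for which $z_*=D$ and $\sigma_*=0$.

Inactive processes have score zero. Let $\chi=1$ if the hub is active, and $\chi=0$ otherwise. Adding the bounds gives
$$\sigma\le\Gamma-\chi\mu/2-\mu(T_\circ-x)-\mu(w(A)-x)-pz.$$
Both $T_\circ-x$ and $w(A)-x$ are nonnegative. Hence
$$\mu|w(A)-T_\circ|+pz\le\mu/2+3\eta<\mu.$$
Lemma 5(b) gives $w(A)=T_\circ$. Taking $\chi=1$ gives (4.3). ∎

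**Lemma 7 (Second core lemma).** *If a good set exists, this core can be fed. Otherwise the auxiliary park is blocked.*

*Proof.* Let $A^*$ be good. Build all connections inside $K$, and connect the gate to $A^*\cup\{\circ,*\}$. No water goes from $K$ to the cascade, so $G(K)=\sigma$.

Consider the following strategy. The hub sends $(1-\omega)w_j$ to each $j\in A^*$, and receives $(1-\omega)h(B-t)w_j/B$ from it. The gate fills every process of $A^*\cup\{\circ,*\}$ up to $u=L$. Internal fluxes use at most a fraction $1-\omega$ of each pollutant allowance, and the gate uses at most a fraction $\omega$. The volume constraints also hold, because $w(A^*)=B$ and $\ell>1$. So the strategy is feasible, and its score is at least
$$\Gamma-\mu/2-q\omega\big(B+h(B-t)\big)-\eta\ \ge\ \Gamma-\mu/2-2\eta.$$

We must still find a best reply. Allow processes with $u_j=0$ to be declared active. The strategies then form a finite union of polytopes, with $\sigma$ affine on each, so a maximizer exists. Lemma 6 applies to it.

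An active item outside $A^*$ would have $u_j=x_j+y_j\le w_j$, and thus $pz_j\ge p(\ell-1)>\mu$. Hence $A\subseteq A^*$. Since $A^*$ is good, $w(A)\ne t$, so the hub is active and $w(A)=B$. By (4.3), $pz\le3\eta<pL_j$ for every $j\in K$. Every process declared active therefore receives water. The maximizer is thus a strategy of the original game and a best reply, and it satisfies (4.2).

Its total inflow is at least $\ell B+B+D-z$. Its internal fluxes total at most $B+h(B-t)+\eta/h$. Since $z<1$ and $\eta/h<1$, the gate delivers at least
$$D+\ell t+(\ell-h)(B-t)-2\ge V.$$
So the core can be fed.

Conversely, take a design with $F\ne0$. If all fluxes were inside the core, then (2.1) would give $hu_j\le T_j-s_j$ on $K$. This would imply
$$G(K)\le(p+q-h)\,u(K)<0,\tag{4.4}$$
which is impossible. By Lemma 3, the core receives at least $V-\eta$ from the gate and returns at most $\eta$ to the cascade. Its contract then gives $\sigma\ge\Gamma-\mu/2-3\eta$, so $w(A)=T_\circ$.

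With an inactive hub, the core could receive at most $\ell t+D+\eta<V-\eta$. Hence the hub is active, $w(A)=B$, and (4.3) holds. We claim that $A$ is good.

Suppose that $S\subseteq A$ has weight $t$. Let $K$ deviate as follows:

- it keeps the fluxes from the cascade to $S\cup\{*\}$;
- it replaces $x_j$ by $x_j'=(1-\eta/t)x_j$ for $j\in S$;
- it sets all its other inlet fluxes to zero.

The hub becomes inactive and sends at most $(t-\eta)+\eta=t$. Every other process of $K$ sends at most $\eta<s_j$. No flux increases, and every process that still receives water keeps its throughput. The deviation is therefore feasible.

In terms of the original values $z_j$, we have $f_j\ge(\ell-1)w_j-z_j$ for $j\in S$, and $f_*\ge D-z_*-\eta/h$. By (4.1), the new scores satisfy
$$\sigma_j'\ge pf_j+(p+q)x_j'-hw_j\ge\mu w_j-pz_j-(w_j-x_j')\qquad(j\in S),$$
$$\sigma_*'\ge pf_*-\eta\ge pD-pz_*-2\eta.$$
All other new scores are zero. Moreover, $\sum_{j\in S}(w_j-x_j')\le B-x+\eta$. Using (4.3) and $\eta=\mu^2/20$, we get
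$$\sigma'\ge\Gamma-pz-(B-x)-3\eta\ge\Gamma-6\eta-\frac{3\eta}{2\mu}>\Gamma-\frac\mu2\ge\sigma.$$
The deviation is profitable, which is a contradiction. Hence $A$ is good. ∎

### 4.5 Approximation threshold and main results

For $\delta>0$, put
$$R_\delta=\max\Big\{2,\ \frac{1-\rho}{2}\,n,\ \lambda\ln\Lambda-(\ln\Lambda)^\delta\Big\}.$$

**Theorem 8.** *Assume (H) and fix $\delta>0$. For data written in binary, distinguishing parks with $Z^{\rm st}>R_\delta Z$ from blocked parks is*

*(a) NP-hard when every enterprise has one process;*

*(b) $\Sigma_2^p$-hard when all enterprises but one have one process.*

*Proof.* Use the core of Lemma 4 for (a), and that of Lemma 7 for (b). Let $\mathcal L$ be its encoding length, including $V$, $\eta$ and $\varepsilon_0$. Take $N=(C\mathcal L)^{\lceil2/\delta\rceil}$ for a large integer constant $C$. The auxiliary park can be computed in polynomial time.

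For a negative instance, the park is blocked. For a positive instance, Lemma 3 gives $Z^{\rm st}/Z\ge(1-\rho)N$. It remains to check that $(1-\rho)N>R_\delta$.

For large $C$, we have $(1-\rho)N>2$ and $n=N+2+|K|<2N$. Since $\Lambda=\rho^{-N}/\varepsilon'$,
$$\lambda\ln\Lambda-(1-\rho)N=\lambda\ln(1/\varepsilon')=O(\mathcal L+\ln N).$$
For large $C$, this is smaller than $(N\ln(1/\rho))^\delta$, which is at most $(\ln\Lambda)^\delta$. ∎

**Remark.** Theorem 8 also holds under two other natural modelling conventions.

First, one may require deviations to respect the capacities of outside suppliers. The profitable deviation in Lemma 7 only lowers fluxes, and our best replies are optimal even without this restriction.

Second, one may let an enterprise use its internal connections freely, even when it is left out. The network built in Lemma 7 already contains them all, and the converse part applies to any network. By (4.4), the enterprise would not use them on its own, so its stand-alone cost is unchanged.

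We now show that the two complexity classes are the right ones. The *decision problem* asks, for a park and a rational $\zeta$, whether some design has discharge at most $\zeta$. Let $\kappa$ be the largest number of processes in an enterprise. Below, "poly" denotes a polynomial in the input length.

**Theorem 9.** *Under (H), the decision problem is $\Sigma_2^p$-complete. It can be solved nondeterministically in time $2^\kappa\,\mathrm{poly}$, and it is NP-complete for $\kappa=1$.*

*Proof.* Hardness follows from Theorem 8 with $\zeta=Z^{\rm st}/2$.

For membership, take a design with discharge at most $\zeta$. Fix its network, its participants and its active processes. Then (2.1), the contracts, the activity conditions and the bound $\zeta$ are weak or strict linear inequalities in $F$.

Let $P$ be a participant and let $S\subseteq P$. The profitable deviations of $P$ with active set $S$ are the solutions of a system of weak and strict linear inequalities. Its matrix is fixed, and its right-hand side is affine in $F$. By Motzkin's transposition theorem [13], the system is unsolvable exactly when $F$ satisfies at least one of finitely many weak or strict linear inequalities. These are indexed by the extreme rays of the cone of multipliers, so each has polynomial encoding length [13, Chapter 10].

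For each pair $(P,S)$, choose one such inequality that our design satisfies. Together with the earlier constraints, they define a nonempty bounded convex set of designs with discharge at most $\zeta$. Its closure is a polytope whose vertices have polynomial encoding length, whatever the number of inequalities. The barycentre of a maximal affinely independent family of vertices lies in the relative interior, and hence in the set itself.

We can therefore guess a design of polynomial length. The absence of profitable deviations can be checked with one NP query, or by solving at most $n2^\kappa$ linear systems. ∎

By a *MILP translation* we mean an algorithm that maps a park and a number $\zeta$ to a rational mixed-integer linear system, which is feasible exactly when the decision problem has a positive answer.

**Corollary 10.** *Assume (H) and fix $\delta>0$.*

*(a) Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm returns a number in $[Z,R_\delta Z]$ for all parks with $\kappa=1$.*

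*(b) Unless $\mathsf P^{\mathsf{NP}}=\Sigma_2^p$, no polynomial-time algorithm does so for all parks with one multi-process enterprise, even if it may call an exact MILP solver at unit cost.*

*(c) There is a MILP translation that runs in time $2^{O(\kappa)}\mathrm{poly}$. There is none that runs in polynomial time, unless $\mathsf{NP}=\Sigma_2^p$. There is none that runs in time $2^{o(\kappa)}\mathrm{poly}$, unless unsatisfiable 3-CNF formulas with $m$ clauses can be recognized nondeterministically in time $2^{o(m)}$.*

The last possibility is excluded by the nondeterministic exponential time hypothesis; see [6].

*Proof.* A number in $[Z,R_\delta Z]$ is at least $Z^{\rm st}$ for a blocked park, and is smaller than $Z^{\rm st}$ when $Z^{\rm st}>R_\delta Z$. So Theorem 8 gives (a). It also gives (b), because rational MILPs can be solved in polynomial time with an NP oracle.

The translation in (c) follows from Theorem 9 and the Cook–Levin construction. A polynomial-time translation would place the decision problem in NP, since MILP feasibility is in NP.

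For the last claim, apply the reduction to a formula with no existential variables. The resulting park has $\kappa=O(m)$ and polynomial encoding length. With $\zeta=Z^{\rm st}/2$, the answer is positive exactly when $\Phi$ is unsatisfiable. A translation in time $2^{o(\kappa)}\mathrm{poly}$, followed by guessing a feasible point, would certify this in time $2^{o(m)}$. ∎

## 5 Conclusion and perspectives

Under (H), the best worst-case ratio achievable in polynomial time for the control-input model is $(\lambda+o(1))\ln\Lambda$, unless $\mathsf P=\mathsf{NP}$. The empty network already achieves it. With one multi-process enterprise, the threshold stays the same even for algorithms with free access to a MILP solver, unless the polynomial hierarchy collapses. Under the nondeterministic exponential time hypothesis, MILP translations need time exponential in the number of processes per enterprise.

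These are worst-case statements, and they do not conflict with the computations in [1]. That case study has $\Lambda=20$, for which Theorem 1 bounds the ratio by about $4.4$.

Three questions remain open here. The first is the best ratio for a fixed range $\Lambda$. The second is whether the lower bounds hold for data written in unary. The third concerns regeneration units: they lower concentrations, so inequality (3.1) no longer applies to them.

## References

[1] D. Aussel, K. Cao Van, D. Salas. Optimal design of exchange water networks with control inputs in Eco-Industrial Parks. arXiv:2204.09863, 2022.

[2] D. Aussel, D. Salas, M. Schmidt. Are single-leader-multi-follower problems particular cases of bilevel optimization? arXiv:2610.23458, 2026.

[3] P. Berman, M. Karpinski, L. Larmore, W. Plandowski, W. Rytter. On the complexity of pattern matching for highly compressed two-dimensional texts. *J. Comput. System Sci.* 65, 2002.

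[4] M. Boix, L. Montastruc, C. Azzaro-Pantel, S. Domenech. Optimization methods applied to the design of eco-industrial parks: a literature review. *J. Cleaner Production* 87, 2015.

[5] A. Caprara, M. Carvalho, A. Lodi, G. Woeginger. A study on the computational complexity of the bilevel knapsack problem. *SIAM J. Optim.* 24, 2014.

[6] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. *Proc. ITCS*, 2016.

[7] S. Dey, A. Gupte. Analysis of MILP techniques for the pooling problem. *Oper. Res.* 63, 2015.

[8] C. Grüne, L. Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. *Proc. IPCO*, 2025. arXiv:2311.10540.

[9] R. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Math. Program.* 32, 1985.

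[10] D. Letsios, R. Baltean-Lugojan, F. Ceccon, M. Mistry, J. Wiebe, R. Misener. Approximation algorithms for process systems engineering. arXiv:1909.12328, 2019.

[11] M. Ramos, M. Boix, D. Aussel, L. Montastruc, S. Domenech. Water integration in eco-industrial parks using a multi-leader-follower approach. *Comput. Chem. Eng.* 87, 2016.

[12] D. Salas, K. Cao Van, D. Aussel, L. Montastruc. Optimal design of exchange networks with blind inputs and its application to Eco-industrial parks. *Comput. Chem. Eng.* 143, 2020.

[13] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] Y. P. Wang, R. Smith. Wastewater minimisation. *Chem. Eng. Sci.* 49, 1994.

[15] G. Woeginger. The trouble with the second quantifier. *4OR* 19, 2021.
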